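# Parallelizing FIFO Multi-Queue Best-First Search: $O(N/k+H^mD^2)$ Expansion Rounds, with Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for parallel greedy best-first search concern one open list, whereas satisficing planners commonly alternate among several. We study how much $k$ threads can speed up a search with $m$ queues, counting rounds of state expansions and not charging for bookkeeping.

Suppose that ties are broken FIFO, and that queue keys take $H$ values and depend only on the transition. We propose All Thresholds At Once (ATAO), which reproduces the sequential run exactly, on every graph and under every rule for choosing among the queues. Fix $m$ and $\varepsilon>0$. If the sequential run expands $N$ states and reaches depth $D$, ATAO uses $N+O(kH^mD^2)$ expansions and $(1+\varepsilon)N/k+O(H^mD^2)$ rounds.

For fixed $m\ge2$, no black-box algorithm improves on $\min\{N,\,N/k+H^mD^2\}$ worst-case rounds by more than a factor $O(L^2)$, where $L=\lceil\log_2 2kN\rceil$, even if it may return any solution. This holds when $H/L$, $D/L$ and $N/D$ exceed a constant and $D\le HL$.

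The assumptions matter. With $O(\sqrt N)$ heuristic values, or with six values and LIFO tie-breaking, polynomially many threads cannot guarantee any constant speedup greater than 1 over alternation of two heuristics, even on trees of logarithmic depth.

## 1 Introduction

Greedy best-first search (GBFS; Doran and Michie 1966) is hard to parallelize safely. Threads that share an open list can expand arbitrarily many more states than a single thread (Kuroiwa and Fukunaga 2020). Shimoda and Fukunaga (2025) bounded this risk with One Bench At a Time (OBAT). OBAT expands at most $N_{\mathit{gbfs}}+k|p|$ states, where $N_{\mathit{gbfs}}$ and $p$ are the expansion count and solution of GBFS under a worst-case tie-breaking policy.

That result leaves two gaps. First, it does not promise any speedup. OBAT keeps threads idle, and its authors name thread utilization and scalability as future work. Second, it concerns a single queue. Fast Downward (Helmert 2006) and LAMA (Richter and Westphal 2010) keep several queues, for different heuristics and for preferred operators, and this matters greatly for their performance (Richter and Helmert 2009; Röger and Helmert 2010).

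With several queues, each queue feeds the others, so the states expanded depend on the relative timing of the queues. The bench structure behind OBAT (Heusner, Keller, and Helmert 2017) does not describe this behavior. We ask whether such a search can have both an OBAT-style additive bound on expansions and a guaranteed speedup.

We count rounds of expansions. Let $N$ and $D$ be the number of expansions and the depth of the sequential run, and let $H$ be the number of key values. Our contributions are:

1. **Linear speedup up to an additive term.** For fixed $m$ and $\varepsilon$, every FIFO search with $m$ queues and transition-dependent keys can be reproduced with $N+O(kH^mD^2)$ expansions in $(1+\varepsilon)N/k+O(H^mD^2)$ rounds (Theorem 2). The comparison is with the given sequential run, and the same solution is returned.
2. **A lower bound for all black-box algorithms.** For fixed $m\ge2$, plain alternation can encode a long, inherently sequential computation in a shallow tree (Theorem 1). In the parameter range given in the abstract, this determines the optimal worst-case number of rounds up to a factor $O(\log^2 kN)$ (Theorem 3).
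3. **Limits on relaxing the assumptions.** With polynomially many threads, speedup can vanish at polylogarithmic depth if there are many key values, logarithmically many queues, or LIFO ties. It can be limited to about 2 if preferred transitions to previously generated states are discarded (Theorem 4).

To our knowledge, these are the first speedup guarantees and round lower bounds for multi-queue greedy search.

Section 2 gives the model and reviews earlier work. Section 3 proves the lower bound, whose construction motivates the algorithm of Section 4. Section 5 analyzes the algorithm, and Section 6 treats the variants.

## 2 Preliminaries and Background

**State Spaces and Keys.** A state space has a finite set of states, an initial state $s_{\mathit{init}}$, an ordered list of successors for each state, and a set of goal states, which have no successors. Each transition $e$ has *keys*
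$$\kappa_1(e),\dots,\kappa_m(e)\in\{0,\dots,H-1\}\cup\{\infty\}.$$

**Multi-Queue Search.**

**Definition 1.** *Multi-queue search* (MQS) keeps a set $\mathit{Closed}$ and queues $\mathit{Open}_1,\dots,\mathit{Open}_m$. To *close* a state $s$, it adds $s$ to $\mathit{Closed}$ and stops if $s$ is a goal. Otherwise, for each transition $e$ out of $s$ and each $i$ with $\kappa_i(e)<\infty$, it inserts an *entry* for $e$ with key $\kappa_i(e)$ into $\mathit{Open}_i$.

MQS first closes $s_{\mathit{init}}$. In each step, a *scheduler* names a nonempty queue. The entry of least key in that queue, oldest first (FIFO), is *selected* and then *popped*. If its target is not closed, the target is closed, with the entry's source as its parent. MQS fails if all queues become empty.

The scheduler may be any computable function of the run so far and of a random seed. The number of states closed is $N$, and the depth of the tree of parent pointers is $D$. We assume $D\ge1$.

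*Alternation* of heuristics $h_1,\dots,h_m$ sets $\kappa_i(s,s')=h_i(s')$ and serves the queues cyclically, skipping entries with closed targets. This agrees with implementations that drop duplicates at generation. A second entry for a state has the same key as the first and is younger, so it is always skipped.

Deferred evaluation sets $\kappa_i(s,s')=h_i(s)$. A preferred-operator queue gives key $\infty$ to non-preferred transitions. Boosting (Richter and Helmert 2009) and learned queue selection (Speck et al. 2021) are schedulers. Path-dependent heuristics, such as LAMA's landmark count, are outside Definition 1.

**Rounds.** *Expanding* a state reveals whether it is a goal, its outgoing transitions, and their keys. A *$k$-thread algorithm* expands at most $k$ states per round. Each must be $s_{\mathit{init}}$ or have been generated in an earlier round. Computation between rounds is free.

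This models searches dominated by successor generation and heuristic evaluation. MQS takes $N$ rounds. Parallelism within one expansion (Shimoda and Fukunaga 2024) is a separate matter and is not measured here.

**Definition 2.** A distribution over instances is *$(k,N,\varepsilon)$-hard* for a sequential search if:

- that search solves every instance and closes at most $N$ states; and
- every randomized $k$-thread algorithm generates a goal within $(1-\varepsilon)N$ rounds with probability at most $\varepsilon$.

**Speculation and Speedup Bounds.** Caching speculative work while preserving the search order is an established technique. Kuroiwa and Fukunaga (2020) use speculation with their algorithm PUHF, and Bakhshalipour, Qadri, and Guri (2021) use it for A\* and weighted A\*. Our contribution is a rule for what to cache that has worst-case guarantees.

Karp and Zhang (1993) proved linear speedup for branch-and-bound on trees with monotone costs. Blelloch, Gibbons, and Matias (1999) bounded the work done ahead of a sequential schedule by the number of processors times the depth. We count rounds as Brent (1974) does.

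Our lower bound uses the idea of pointer chasing (Papadimitriou and Sipser 1984), with the round-by-round hiding argument familiar from parallel optimization (Nemirovski 1994). The counter in Lemma 3 is similar in spirit to long words whose prefixes keep gaining short subsequences (Masopust and Thomazo 2015). All proofs below are self-contained.

## 3 Inherently Sequential Behavior of Alternation

We construct $M$ trees, each too large to search exhaustively. One leaf of each tree leads to a long path, and the end of that path steers alternation to the right leaf of the next tree. The trees all hang near $s_{\mathit{init}}$, so the instance is shallow. The long paths must nevertheless be traversed one after another.

**Relays.**

**Definition 3.** An *$(M,L,P)$-relay* is a family of instances indexed by $z=(z_1,\dots,z_M)\in Z_1\times\dots\times Z_M$. The instances share a *public part*. It contains $z_0=s_{\mathit{init}}$ and the disjoint sets $Z_j$, each consisting of $2^L$ states with no public successors. Instance $z$ adds the following.

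- For each $j$, it adds a *hidden part* $C_j$ that depends only on $z_1,\dots,z_j$. Transitions out of its states lead into $C_j$ or the public part.
- $C_j$ contains *delay states* $q_{j,1},\dots,q_{j,P}$. The only transition entering $C_j$ is $z_{j-1}\to q_{j,1}$. For $t<P$, the only transition out of $q_{j,t}$ goes to $q_{j,t+1}$. The keys of these $P$ transitions depend only on $z_1,\dots,z_{j-1}$.
- It adds the only goal, whose only predecessor is $z_M$.

**Lemma 1.** For uniformly random $z$, a $k$-thread algorithm generates the goal within $MP$ rounds with probability at most $kMP/2^L$.

*Proof.* Fix the algorithm's random choices. For $j\ge1$, call an expansion of $z_j$ *early* if it occurs in the first $jP$ rounds. Success within $MP$ rounds requires an early expansion of $z_M$.

Consider a censored run, in which early expansions reveal no successors. On inconsistent answers, let the algorithm do nothing further. The real and censored runs choose the same states up to and including the round of the first early expansion. So it suffices to bound the probability of an early expansion in the censored run.

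In that run, $q_{j,1}$ is generated no earlier than round $(j-1)P+1$. Hence $q_{j,P}$ is not expanded in the first $jP$ rounds. During those rounds, $z_j,\dots,z_M$ look like the other members of their sets. Everything observed therefore depends only on $z_1,\dots,z_{j-1}$.

Thus the set $Y_j\subseteq Z_j$ of states expanded in those rounds is independent of $z_j$, and $\Pr[z_j\in Y_j]=\mathbb E|Y_j|/2^L$. Summing over $j$ and using $\sum_j|Y_j|\le kMP$ proves the claim. ∎

**Steering Alternation.** Let $m\ge2$. A state has *label* $(i,\ell)$ if its $h_i$-value is $\ell$ and all its other heuristic values are $H-1$. We call $i$ its *home* and $\ell$ its key.

**Definition 4.** A *skeleton* is a tree of depth at most $\Delta$ rooted at $s_{\mathit{init}}$, with disjoint sets $Z_1,\dots,Z_M$ of $2^L$ leaves each. Every state other than $s_{\mathit{init}}$ has a label with key in $\{3,\dots,H-2\}$.

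The *walk* to $z$ searches the skeleton in phases $j=1,\dots,M$, inserting each state only into its home queue. In phase $j$, while $z_j$ is not closed, it takes the first non-closed state $s$ on the path to $z_j$ and serves the home queue of $s$ until $s$ is closed. These pops form the *burst* for $s$.

The skeleton is *thin* if, for every $z$, no $z_j$ is closed before phase $j$ and the walk makes at most $2\Delta M$ pops.

A burst for a state labeled $(i,\ell)$ pops only states with home $i$ and key at most $\ell$. The next lemma holds for FIFO and for LIFO, with the same rule used in the walk and in alternation.

**Lemma 2.** Let $0<\varepsilon<1$ and suppose
$$2^L\ge kN/\varepsilon,\qquad 4(m+2)\Delta/\varepsilon\le P\le\varepsilon N/2.$$
If there is a thin skeleton with $M=\lfloor N/((1+\varepsilon/2)P)\rfloor$, then some distribution over trees of depth at most $2P$ is $(k,N,\varepsilon)$-hard for alternation.

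*Proof.* We build a relay with the skeleton as its public part. Phase $j$ of the walk has at most $\Delta$ bursts, ends by closing $z_j$, and depends only on $z_1,\dots,z_j$.

Write a timetable that assigns a state to each step of alternation. Phase $j$ starts with $P$ steps for its delay states. Then each of its bursts, say of $n$ pops from queue $i$, receives the following steps.

- One step goes to a new *switch* state.
- The next $n$ turns of queue $i$ go to the states of the burst, in order.
- Each turn of another queue between the switch and the last of these $n$ turns goes to a new *filler* leaf, which is a child of the switch.

The part $C_j$ consists of the delay and switch states of phase $j$, joined into a path in timetable order, together with the fillers. The home of each new state is the queue served at its step. Fillers have key 1, and delay and switch states have key 2. The goal has all heuristic values 0. These instances form a relay.

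Alternation follows the timetable, up to exchanging fillers of one burst that have the same home. We check the three kinds of steps by induction.

- At the step of a delay or switch state, its parent is closed and no filler is left. It is therefore the unique best entry of its queue.
- At the step of a filler, the served queue contains a filler and pops it.
- At a turn of queue $i$ within a burst of queue $i$, no open filler has home $i$. The next path state of $C_j$, if there is one, is scheduled immediately after a turn of queue $i$, so its home is not $i$ either. The entries of queue $i$ with key below $H-1$ are thus those of the walk, in the same order.

The goal is closed immediately after $z_M$. A burst of $n$ pops takes at most $1+mn\le(m+1)n$ steps. So the number of closed states is at most
$$2+MP+2(m+1)\Delta M\le(1+\varepsilon/2)MP\le N.$$
The depth is at most $\Delta+(P+\Delta)+1\le2P$. Finally, $MP\ge(1-\varepsilon/2)N-P\ge(1-\varepsilon)N$, and Lemma 1 bounds the success probability by $kN/2^L\le\varepsilon$. ∎

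**A Thin Skeleton for FIFO.** Every branch that the walk abandons must stay blocked forever, although keys are reused many times. We achieve this with a decreasing counter that has one digit per queue and one extra digit. Write $[n]=\{1,\dots,n\}$.

**Lemma 3.** Let $m\ge2$ and $A,R,L\ge1$. If $H\ge R+2A+5$ and $M\le A\lfloor A^{m-1}R/L\rfloor$, then there is a thin skeleton for FIFO with $\Delta=L(6R+m+1)+2$.

*Proof.* A *counter value* is a tuple $(x_m,\dots,x_1,y)\in[A]^m\times[R]$, ordered lexicographically. Choose $ML$ strictly decreasing counter values, split into $M$ consecutive groups of $L$, such that $x_m$ is constant within each group. The bound on $M$ makes this possible.

Let $\gamma=R+3$. A counter value defines two *arms*, one for each $\beta\in\{1,2\}$. An arm is a path of $6R+m+1$ states, consisting of:

1. a *gate*, labeled $(\beta,\gamma)$;
2. a *ladder*, made of $3R$ repetitions of the two labels $(1,y+2),(2,y+2)$;
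3. *locks* $1,\dots,m$, where lock $i$ is labeled $(i,\gamma+2x_i-1)$.

Ladder keys are smaller than $\gamma$, and lock keys are larger.

Tree $T_j$ has a root $r_j$ labeled $(m,\gamma+2x_m)$, where $x_m$ is the leading digit of group $j$. Attach both arms of the group's first value to $r_j$. Attach both arms of its second value to the end of each of these arms, and continue for $L$ levels. Let $Z_j$ be the set of $2^L$ leaves.

For each leading digit $x$ that occurs, in decreasing order, give $s_{\mathit{init}}$ a child $u_x$ labeled $(1,\gamma+2A)$. The children of $u_x$ are the roots $r_j$ with leading digit $x$, in increasing order of $j$. All keys lie in $\{3,\dots,H-2\}$, and the depth is $\Delta$.

*The trees are entered in order.* The states $u_x$ have a larger key than all other states with home 1. By FIFO, each is therefore popped only in its own burst. While roots with leading digit $x$ are in queue $m$, the current phase has leading digit $x$. Every non-root burst of queue $m$ then has key below $\gamma+2x$. By FIFO again, each root is popped only in its own burst. So no state of $T_j$ is closed before phase $j$.

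The walk passes $ML$ forks, following one arm and abandoning the other. We show that the last state of an abandoned arm is never closed. The walk then makes at most $M(2+2L(6R+m+1))\le2\Delta M$ pops, as required.

Give each burst the counter value of its arm. Give a burst for $u_x$ or $r_j$ the first value of the current group. These values never increase over time.

Fix an abandoned arm with value $(x_m,\dots,x_1,y)$. Say that a burst with value $(x'_m,\dots,x'_1,y')$ is *past level $i$* if
$$(x'_m,\dots,x'_i)<(x_m,\dots,x_i).$$
Once a burst is past level $i$, all later bursts are too. No burst is past level $m+1$.

*The abandoned ladder can be completed only past level 1.* After the fork, the bursts for the followed gate and ladder cannot pop the abandoned gate. The first serves the other queue, and the rest have smaller keys.

Consider the subsequent bursts that are not past level 1. Their values are $(x_m,\dots,x_1,y')$ with $y'\le y$. The ladder bursts among them have $y'<y$, so they cannot pop a state of the abandoned ladder. For each $y'<y$, there are at most three other bursts of queue 2: for a root, a gate, and lock 2. For $y'=y$, only the burst for lock 2 remains. This gives fewer than $3R$ bursts.

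Each of these pops at most one state of the abandoned ladder, because the homes along the ladder alternate. The last ladder state is the $3R$-th with home 2. So only a burst past level 1 can pop it.

*Lock $i$ can be popped only past level $i+1$.* We use induction on $i$. A burst that pops lock $i$ of the abandoned arm is past level $i$, since the burst that popped its parent was. It serves queue $i$ with key at least $\gamma+2x_i-1$. There are two cases.

- It is a burst for some lock $i$, or $i=m$ and it is a burst for a root. Then $x'_i\ge x_i$. Being past level $i$ now forces it to be past level $i+1$.
- It is a burst for some $u_{x'}$, and $i=1$. This burst starts a new leading digit, so $x'<x_m$. Since $m\ge2$, it is past level 2.

No burst is past level $m+1$, so lock $m$ is never popped. ∎

Lemmas 2 and 3 give the lower bound.

**Theorem 1.** Fix $m\ge2$ and $0<\varepsilon<1$. There is a constant $c>0$ with the following property. Suppose positive integers $k,N,H,D,L$ satisfy
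$$\log_2\frac{kN}{\varepsilon}\le L\le c\min\{H,D\},\qquad \frac Dc\le N\le c\,\frac{H^mD}{L}\min\Big\{H,\frac DL\Big\}.$$
Then some distribution over trees of depth at most $D$ is $(k,N,\varepsilon)$-hard for FIFO alternation of $m$ heuristics with $H$ values.

*Proof.* Let $\eta=\varepsilon/(12(m+2)(m+9))$, and set
$$P=\lfloor D/2\rfloor,\qquad A=\lfloor H/4\rfloor,\qquad R=\lfloor\min\{H/3,\ \eta D/L\}\rfloor.$$
For small $c$ we have $R\ge1$, $A\ge L$, $H\ge R+2A+5$, and $D/3\le P\le\varepsilon N/2$. The depth in Lemma 3 satisfies $\Delta\le(m+9)LR\le(m+9)\eta D$. Hence $4(m+2)\Delta/\varepsilon\le D/3\le P$.

The number of phases required by Lemma 2 is
$$M\le \frac{3N}{D}\le 3c\,\frac{H^m\min\{H,D/L\}}{L}.$$
Lemma 3 provides up to
$$A\Big\lfloor\frac{A^{m-1}R}{L}\Big\rfloor\ge\frac{A^mR}{2L}\ge\frac{\eta}{4\cdot8^m}\cdot\frac{H^m\min\{H,D/L\}}{L}$$
phases, which is enough for small $c$. Lemma 2 now applies. ∎

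## 4 All Thresholds At Once (ATAO)

In Section 3, which branches are worth expanding depends on a vector of thresholds, one per queue, and this vector keeps changing. We now propose All Thresholds At Once (ATAO), which gives every threshold vector a bounded budget for speculation. The budget is replenished as the sequential search uses the results.

ATAO stores expanded states and their transitions in $\mathit{Cache}$. A coordinator runs MQS from the cache. It *stalls* when the target of the selected entry is not cached. That entry is *pending*, and it remains in its queue while the threads extend the cache.

**Definition 5.** A *threshold* is a vector $a\in\{0,\dots,H\}^m$.

- An entry of $\mathit{Open}_i$ is *$a$-low* if its key is less than $a_i$. A transition $e$ is *$a$-low* if $\kappa_i(e)<a_i$ for some $i$.
- $\mathit{Bucket}(a,i)$ is the list of entries of $\mathit{Open}_i$ with key exactly $a_i$, oldest first.
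- $\mathit{Ball}_a(X,d)$ is the set of states reachable from a set $X$ by at most $d$ $a$-low transitions. It is empty for $d=-1$. For an entry $e$, $\mathit{Ball}_a(e,d)$ is the ball around its target.

The coordinator can test whether a ball is cached. If it is, the ball of the next radius can be computed without further expansions.

Every expanded state other than $s_{\mathit{init}}$ is *claimed* by exactly one threshold $a$. A claim is either *direct*, or *anchored* at an entry of some $\mathit{Bucket}(a,i)$. An anchored claim belongs to a *lane* $(a,i,d)$.

**Definition 6.** An anchored claim is *waiting* until its anchor is popped. A claim is *due* if it is not waiting and its state is not closed.

ATAO keeps a depth guess $G$ and sets $B=\lceil2kG/\varepsilon\rceil$. A threshold is *full* if it has at least $GB$ due claims. A lane is *full* if it has at least $B$ waiting claims.

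**Algorithm 1: All Thresholds At Once**

```
expand s_init;  Cache ← {s_init};  G ← 1
loop
  continue MQS until it ends (return its result) or stalls
  δ ← 1 + depth of the source of the pending entry
  if δ > G: double G until δ ≤ G; forget all claims, but keep Cache

  for d = 0, ..., G−1:                                    // wave d
    Batch ← ∅
    for each threshold a:
      if Ball_a(Closed, d) ⊆ Cache:
        for each v in Ball_a(Closed, d+1) \ (Cache ∪ Batch):
          if a is not full: add v to Batch as a direct claim of a
      for i = 1, ..., m:
        scan Bucket(a,i), oldest first; at entry e:
          if Ball_a(e, d−1) ⊄ Cache: end this scan
          for each v in Ball_a(e, d) \ (Cache ∪ Batch):
            if a or lane (a,i,d) is full: end this scan
            add v to Batch as a claim of a, anchored at e, in lane (a,i,d)
    expand Batch in ⌈|Batch|/k⌉ rounds;  Cache ← Cache ∪ Batch
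```

The $G$ waves after a stall form a *stage*. A maximal period with the same $G$ is an *epoch*. If the pending target is still uncached after a stage, this counts as a new stall. ATAO does not need to know $N$ or $D$.

**Example of ATAO Search Behavior.** Let $m=2$. Suppose $\mathit{Open}_1$ holds many entries of key 7, each leading to a short path whose transitions have keys $(9,3)$. For $a=(7,4)$, those entries form $\mathit{Bucket}(a,1)$ and the paths are $a$-low. Wave $d$ can therefore expand the states at distance $d$ on many paths at once.

If MQS never returns to key 7, the claims anchored in this bucket wait forever. Each of its lanes then wastes at most $B$ expansions.

## 5 Analysis of Expansions and Rounds of ATAO

We first bound unused speculation (Lemma 4). We then show that between consecutive stages of an epoch, MQS makes substantial progress toward using cached states (Lemmas 5 and 6).

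**Lemma 4.** At all times, each threshold has at most $(m+1)GB$ claims on non-closed states.

*Proof.* Such a claim is due or waiting. Their total grows only when the threshold makes a claim. Immediately afterwards, it has at most $GB$ due claims, and at most $B$ waiting claims in each of its $mG$ lanes. ∎

Consider two consecutive stalls. An entry is *old* if it is in a queue at the first stall, and *new* if it is inserted later. The *selected entries* are those selected from the first pending entry to the second, inclusive. The next lemma is why the scheduler does not matter.

**Lemma 5.** There is a threshold $a$ such that:

1. every selected entry is $a$-low or is an old entry of some $\mathit{Bucket}(a,i)$;
2. every old $a$-low entry is popped before the second stall.

*Proof.* Give a selected entry with key $\ell$ the score $\ell$ if it is old, and $\ell+1$ if it is new. Let $a_i$ be the largest score in queue $i$, or 0 if there is none. Property 1 is immediate.

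For property 2, let $e$ be an old entry of queue $i$ with key less than $a_i$. Let $e^*$ be a selected entry of that queue with score $a_i$. If $e^*$ is old, then $e$ has a smaller key. If $e^*$ is new, then $e$ is older and its key is no larger. In both cases, $e$ is popped before $e^*$ is selected. ∎

Give each waiting claim *credit* $2G$. The credit of any other claim of $a$ is the length of a shortest $a$-low path from $\mathit{Closed}$ to its state.

A direct claim starts with credit at most $G$. When an anchor is popped, its target is in $\mathit{Closed}$, so each claim anchored there drops from $2G$ to at most $G-1$. Since $\mathit{Closed}$ only grows, credits lie in $[0,2G]$ and never increase.

**Lemma 6.** Between two consecutive stages of an epoch, the total credit falls by at least $GB$.

*Proof.* Apply Lemma 5 to the stalls that start the two stages, obtaining a threshold $a$. In this proof, $\mathit{Closed}$ and the buckets are taken at the first stall.

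*Case 1: $a$ is full at the end of the first stage.* Take a due claim of $a$, and let $s\to s'$ begin a shortest $a$-low path from $\mathit{Closed}$ to its state. An $a$-low entry for this transition was inserted when $s$ was closed. It has not been popped, because $s'\notin\mathit{Closed}$. By property 2, it is popped before the second stall. Thus each of at least $GB$ due claims loses at least one credit.

*Case 2: $a$ is not full at the end of the first stage.* The number of due claims does not fall during a stage, so $a$ was not full at any point in it. By induction on the waves, the stage ends with
$$\mathit{Ball}_a(\mathit{Closed},G)\subseteq\mathit{Cache}.\tag{1}$$

Let $v\notin\mathit{Cache}$ be the target of the second pending entry. If this entry is new, its source was closed by popping another selected entry. Trace back in this way until reaching an old entry. This gives a path of selected entries $e_0,\dots,e_r$ ending at $v$, in which only $e_0$ is old.

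The entries $e_0,\dots,e_{r-1}$ are edges of the search tree, and the second stall does not end the epoch. Hence $r+1\le G$. By property 1, $e_1,\dots,e_r$ are $a$-low. If $e_0$ were also $a$-low, (1) would give $v\in\mathit{Cache}$. So $e_0$ lies in some $\mathit{Bucket}(a,i)$, and $v\in\mathit{Ball}_a(e_0,r)$.

Choose the least $d$ for which some entry $e$ of this bucket, no younger than $e_0$, satisfies
$$\mathit{Ball}_a(e,d)\not\subseteq\mathit{Cache}\quad\text{at the end of wave }d\text{ of the first stage}.\tag{2}$$
Such a $d\le r$ exists, because $e_0$ satisfies (2) for $d=r$. Fix such an entry $e$.

The scan of this bucket in wave $d$ ended before it finished $e$. By minimality of $d$, it did not end because of an uncached ball of radius $d-1$. It did not end because $a$ was full. So lane $(a,i,d)$ had $B$ waiting claims.

None of these claims is anchored at an entry younger than $e$. Indeed, such a claim would have been made by a scan of this lane, in this stage or an earlier one, that had already finished $e$. That scan would have caused all of $\mathit{Ball}_a(e,d)$ to be cached by the end of its wave. This ball does not change over time, so that would contradict (2).

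The $B$ claims are therefore anchored at $e_0$ or at older entries of the bucket. The older entries are popped before $e_0$ is selected. If $r\ge1$, then $e_0$ is also popped before the second stall. If $r=0$, no claim is anchored at $e_0$, since such a claim would imply that its target $v$ is cached.

Hence all $B$ claims stop waiting, and each loses more than $G$ credits. ∎

Combining Lemmas 4 and 6 gives the upper bound.

**Theorem 2.** Consider FIFO multi-queue search as in Definition 1, with any scheduler on any state space. Let $k\ge1$ and $0<\varepsilon\le1$, and set
$$W=16(m+1)(H+1)^mD^2/\varepsilon.$$
ATAO closes the same states in the same order as MQS and returns the same result. It uses at most
$$N+kW\ \text{ expansions}\qquad\text{and}\qquad(1+\varepsilon)(N/k+W)+4D\ \text{ rounds}.$$

*Proof.* An epoch that makes $X_G$ claims issues at most $2GX_G$ credits. By Lemma 6, it has at most $1+2X_G/B$ stages. Its number of waves is therefore at most
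$$G+2GX_G/B\le G+\varepsilon X_G/k.$$
The guesses are distinct powers of two below $2D$, so $\sum G\le4D-1$ and $\sum G^2\le16D^2/3$. No state is claimed twice, so ATAO terminates. Its coordinator executes MQS unchanged.

Let $X$ be the total number of expansions. An expanded state that is never closed is counted by Lemma 4 at the end of the epoch in which it was claimed. Since $B\le3kG/\varepsilon$,
$$X\le N+\sum_G(H+1)^m(m+1)\,\frac{3kG^2}{\varepsilon}\le N+kW.$$

A wave takes at most $|\mathit{Batch}|/k+1$ rounds. Including the initial expansion, the number of rounds is at most
$$1+X/k+\sum_G(G+\varepsilon X_G/k)\le(1+\varepsilon)X/k+4D.\qquad∎$$

In particular, the speedup is at least $(1-O(\varepsilon))k$ once $N\ge kW/\varepsilon$.

We now compare the two bounds. Consider all instances with $m$ heuristics and $H$ values that FIFO alternation solves with at most $N$ closed states and search depth at most $D$. Let $\mathit{Opt}$ be the least $t$ such that some randomized $k$-thread algorithm, given these parameters, finds a solution to each such instance within $t$ rounds with probability at least $2/3$.

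**Theorem 3.** Fix $m\ge2$ and let $L=\lceil\log_2 2kN\rceil$. There is a constant $c>0$ such that, whenever $L\le c\min\{H,D\}$ and $D\le\min\{cN,HL\}$,
$$\Omega\Big(\min\Big\{N,\ \frac Nk+\frac{H^mD^2}{L^2}\Big\}\Big)\ \le\ \mathit{Opt}\ \le\ O\Big(\min\Big\{N,\ \frac Nk+H^mD^2\Big\}\Big).$$

*Proof.* For the upper bound, run sequential alternation or ATAO, whichever has the better guarantee.

For the lower bound, take $c\le1/4$ from Theorem 1 with $\varepsilon=1/2$. Let $N'=\min\{N,\lfloor cH^mD^2/L^2\rfloor\}$. Since $cH^mD^2/L^2\ge D^2/c$, we have $N'\ge D/c$. Theorem 1 applied to $N'$ gives $\mathit{Opt}>N'/2$.

Next, give $s_{\mathit{init}}$ exactly $N-2$ children with all heuristic values 1, and attach the goal to a uniformly random child. Alternation closes at most $N$ states. Any algorithm succeeds in $t$ rounds with probability at most $kt/(N-2)$, so $\mathit{Opt}=\Omega(N/k)$. The larger of the two lower bounds gives the claim. ∎

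## 6 Variants Without Guaranteed Speedup

Theorem 2 is useful when there are few key values and few queues. Its proof needs FIFO ties, and it needs each transition to be queued regardless of earlier events. We show that none of these four conditions can simply be dropped, even on shallow instances.

For the last condition, define *first-generation dual-queue search* as follows. It alternates between two FIFO queues ordered by one heuristic $h$. Every newly generated state enters $\mathit{Open}_1$, and it also enters $\mathit{Open}_2$ if the transition generating it is preferred. Transitions to previously generated states are discarded.

**Theorem 4.** Fix $0<\varepsilon<1/2$ and let $L=\lceil\log_2(kN/\varepsilon)\rceil$. Suppose $N\ge KL^3$, for a sufficiently large constant $K=K(\varepsilon)$. There is a $(k,N,\varepsilon)$-hard distribution for each of the following searches.

- **(a)** FIFO alternation of two heuristics with $O(\sqrt N)$ values, on trees of depth $O(L)$.
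- **(b)** FIFO alternation of $O(\log N)$ heuristics with ten values, on trees of depth $O(L^3)$.
- **(c)** LIFO alternation of two heuristics with six values, on trees of depth $O(L)$.

The same holds, with $(1/2-\varepsilon)N$ rounds in place of $(1-\varepsilon)N$, for:

- **(d)** first-generation dual-queue search with four heuristic values, on graphs where its search depth is $O(L)$.

*Proof.* For (a)–(c), we apply Lemma 2 with $P=\lceil4(m+2)\Delta/\varepsilon\rceil$. In each case $2L\le P=O(L^3)$. So $P\le\varepsilon N/2$, and the required $M$ is at most $N/(2L)$.

(a) Use Lemma 3 with $m=2$, $R=1$ and $A=\lceil\sqrt N\rceil\ge L$. It allows at least $A^2/(2L)\ge M$ phases, and $\Delta=9L+2$.

(b) Use Lemma 3 with $m=\lceil\log_2N\rceil+1$, $R=1$, $A=2$ and $H=10$. It allows at least $N/L$ phases, and $\Delta=O(L^2)$.

(c) Give $s_{\mathit{init}}$ the children $r_M,\dots,r_1$, in this order, each labeled $(2,4)$. Build $T_j$ below $r_j$ from $L$ levels of forks, as in Lemma 3. Now one arm is a single state labeled $(1,3)$, and the other is a path labeled $(2,3),(1,3)$. Thus $H=6$ and $\Delta=2L+1$.

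Under LIFO, a burst for a non-root state pops only that state, since it is the youngest entry of least key in its queue. The burst for $r_j$ pops the at most $L$ states labeled $(2,3)$ that were abandoned in the previous phase, and then pops $r_j$. So $T_j$ is first entered in phase $j$, and each phase makes at most $3L+1\le2\Delta$ pops. The skeleton is thin.

(d) We build a relay directly. Give $s_{\mathit{init}}$ exactly $N$ non-preferred leaf children with $h=1$, and preferred children $r_1,\dots,r_M$ with $h=3$. Each $r_j$ is the root of a complete binary tree of depth $L$ with leaf set $Z_j$. The other tree states and all delay states have $h=2$, and the goal has $h=0$.

The part $C_j$ consists only of its delay states. The last of them has non-preferred transitions to the $L$ siblings of the states below $r_j$ on the path to $z_j$. All remaining transitions are preferred.

$\mathit{Open}_1$ pops only leaves with $h=1$ until the goal appears or those leaves run out. Meanwhile, $\mathit{Open}_2$ pops the delay states of $C_1$, then $r_1$, and then the path to $z_1$. The siblings along that path never enter $\mathit{Open}_2$, because they have already been generated. The same then happens for $j=2,\dots,M$.

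Take $P=\lceil(L+2)/\varepsilon\rceil$ and $M=\lfloor N/(2(1+\varepsilon)P)\rfloor$. The leaves do not run out, and the search closes at most $2M(P+L+1)+2\le N$ states. Its depth is at most $L+P+1$. Since $MP\ge(1-\varepsilon)N/2-P\ge(1/2-\varepsilon)N$, Lemma 1 completes the proof. ∎

Part (c) shows that tie-breaking alone can decide whether a search is parallelizable. With two heuristics, six values and depth $O(L)$, FIFO alternation can always be reproduced in $O(N/k+L^2)$ rounds. Matching LIFO alternation can require $(1-\varepsilon)N$ rounds.

## 7 Conclusion

We proposed ATAO, which gives FIFO multi-queue search with transition-dependent keys an additive bound on extra expansions and linear speedup in expansion rounds, up to an additive term. It returns the sequential solution under any scheduler. For fixed $m\ge2$ and the parameters of Theorem 3, the better of ATAO and sequential search is worst-case optimal up to a factor $O(\log^2kN)$.

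These results concern expansions, and we report no experiments. The coordinator does polynomial work for fixed $m$, apart from the scheduler, but it enumerates $(H+1)^m$ thresholds and this work is not charged. The lower bounds use constructed black-box instances rather than heuristics such as FF.

Directions for future work include a coordinator with low overhead per expansion, the exact dependence on $D$ when $D>HL$, and guarantees for specific path-dependent heuristics.

## References

Bakhshalipour, M.; Qadri, M.; and Guri, D. 2021. Speculative Path Planning. arXiv:2102.06261.

Blelloch, G. E.; Gibbons, P. B.; and Matias, Y. 1999. Provably Efficient Scheduling for Languages with Fine-Grained Parallelism. *J. ACM* 46(2).

Brent, R. P. 1974. The Parallel Evaluation of General Arithmetic Expressions. *J. ACM* 21(2).

Doran, J.; and Michie, D. 1966. Experiments with the Graph Traverser Program. *Proc. Royal Society A* 294.

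Helmert, M. 2006. The Fast Downward Planning System. *J. Artif. Intell. Res.* 26.

Heusner, M.; Keller, T.; and Helmert, M. 2017. Understanding the Search Behaviour of Greedy Best-First Search. In *Proc. SOCS*.

Karp, R. M.; and Zhang, Y. 1993. Randomized Parallel Algorithms for Backtrack Search and Branch-and-Bound Computation. *J. ACM* 40(3).

Kuroiwa, R.; and Fukunaga, A. 2020. Analyzing and Avoiding Pathological Behavior in Parallel Best-First Search. In *Proc. ICAPS*.

Masopust, T.; and Thomazo, M. 2015. On the Complexity of k-Piecewise Testability and the Depth of Automata. In *Proc. DLT*.

Nemirovski, A. 1994. On Parallel Complexity of Nonsmooth Convex Optimization. *J. Complexity* 10(4).

Papadimitriou, C. H.; and Sipser, M. 1984. Communication Complexity. *J. Comput. Syst. Sci.* 28(2).

Richter, S.; and Helmert, M. 2009. Preferred Operators and Deferred Evaluation in Satisficing Planning. In *Proc. ICAPS*.

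Richter, S.; and Westphal, M. 2010. The LAMA Planner: Guiding Cost-Based Anytime Planning with Landmarks. *J. Artif. Intell. Res.* 39.

Röger, G.; and Helmert, M. 2010. The More, the Merrier: Combining Heuristic Estimators for Satisficing Planning. In *Proc. ICAPS*.

Shimoda, T.; and Fukunaga, A. 2024. Decoupling Generation and Evaluation for Parallel Greedy Best-First Search. arXiv:2408.05682.

Shimoda, T.; and Fukunaga, A. 2025. Parallel Greedy Best-First Search with a Bound on Expansions Relative to Sequential Search. In *Proc. AAAI*. arXiv:2412.12221.

Speck, D.; Biedenkapp, A.; Hutter, F.; Mattmüller, R.; and Lindauer, M. 2021. Learning Heuristic Selection with Dynamic Algorithm Configuration. In *Proc. ICAPS*.
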